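\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Fc}{\mathcal F}
\newcommand{\I}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\d}{\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A stochastic B\"acklund transformation of the KPZ equation\\ and spiked polymers of real rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
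We consider the Kardar--Parisi--Zhang (KPZ) equation on the line, with a Hopf--Cole initial condition which is an arbitrary measure of subexponential growth.
We construct an explicit non-linear random transformation of the profile from a squared Bessel process, and we prove that it commutes in distribution with the time evolution.
These transformations generate an infinite-dimensional cone of commuting Markov semigroups, indexed by positive measures, which contains all positive real powers of the O'Connell--Yor step.
Acting on the narrow wedge, they produce initial conditions for which the one-point Laplace transform is a Fredholm determinant at every time, among them $(m,n)$-spiked ones with real $m,n\ge0$.
The large time limits are Borodin--P\'ech\'e type distributions in which the exponential of a Pick function replaces the rational factor.
For one-sided compactly supported parameter measures we show that positivity is also necessary.
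As an application, we find the joint law at one space-time point of the narrow wedge solution and of two half-Brownian solutions with confining drifts, all driven by the same noise.
\end{abstract}

\section{Introduction}

The Kardar--Parisi--Zhang (KPZ) equation~\cite{KPZ}
\[
\partial_T\Fc=\tfrac12\partial_X^2\Fc+\tfrac12(\partial_X\Fc)^2+\xi
\]
is the basic continuum model of an interface which grows under space-time white noise $\xi$.
Its Hopf--Cole solution is $\Fc=\ln\Zc$ where $\Zc$ solves the stochastic heat equation
\begin{equation}\label{she}
\partial_T\Zc=\tfrac12\partial_X^2\Zc+\Zc\xi .
\end{equation}
Equivalently, $\Zc(T,X)$ is the partition function of the continuum directed random polymer (CDRP) whose starting point is weighted by the initial condition.

For a short list of initial conditions, the Laplace transform of $\Zc(T,X)$ is known to be a Fredholm determinant.
It includes the narrow wedge~\cite{ACQ}, the half-Brownian~\cite{CQ}, the $m$-spiked~\cite{BCF} and, up to an independent random factor, the two-sided Brownian initial condition~\cite{BCFV}.
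Talyig\'as and Vet\H o~\cite{TV} introduced the $(m,n)$-spiked initial condition which contains these examples, and they proved that its large time limit is the Borodin--P\'ech\'e distribution~\cite{BP}.
In all of these formulas the initial condition enters through one function
\begin{equation}\label{spikedsymbol}
\Phi(z)=\prod_{l=1}^m\frac1{\Gamma(z-b_l)}\prod_{k=1}^n\Gamma(\beta_k-z),
\end{equation}
which we call its \emph{symbol}.

The integers $m$ and $n$ count Brownian lines of a semi-discrete polymer.
Adding a line with drift $b$ is a random linear operation $Q_b$ on profiles, and it commutes in distribution with \eqref{she}.
The spiked initial conditions form the orbit of the narrow wedge under these operations.
One is led to ask what else commutes with the KPZ equation, and whether the multiplicities in \eqref{spikedsymbol} have to be positive integers.

The main observation of this paper is that one line can be divided by another.
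For $c<b<0$, the quotient $Q_c^{-1}Q_b$ is a Markov kernel.
It sends a continuous profile $Z$ of subexponential growth to a solution $\widetilde Z\ge Z$ of the stochastic differential equation in the space variable
\begin{equation}\label{sde}
\d(\widetilde Z-Z)=\Big((b+\tfrac12)\widetilde Z-(c+\tfrac12)Z\Big)\d x+\sqrt{\widetilde Z^2-Z^2}\,\d W(x).
\end{equation}
We prove that this kernel commutes with \eqref{she}.
It is a first order relation in space which maps solutions to solutions in law, so we call it a stochastic B\"acklund transformation.

In contrast to $Q_b$, the quotient is close to the identity when $c$ is close to $b$.
Products of many quotients converge to Markov semigroups which commute with the KPZ equation and which are indexed by positive measures $\mu$, vanishing near $0$, with $\int s^{-2}\mu(\d s)<\infty$.
A spike at $b<0$ corresponds to the Lebesgue measure on $(-\infty,b]$, hence a spike is infinitely divisible.
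We extend the finite time formula and the continuum limit theorem of~\cite{TV} to all such $\mu$.
The new parameters can also serve as transform variables, and this yields an exact joint law for three different solutions of \eqref{she}.
Finally, we prove that no signed measure is allowed in the one-sided compactly supported case.
We do not attempt to classify all Markov kernels which commute with \eqref{she}.

The commutation of the operations $Q_b$ is a known consequence of the Burke property of Matsumoto--Yor~\cite{MY} and O'Connell--Yor~\cite{OY}.
Closely related intertwinings appear in~\cite{GRSS}, and added Brownian lines are used as probes in~\cite{Vir}.
Commuting transfer matrices whose eigenvalues are ratios are familiar on the lattice~\cite{Pov,CP}, and Markov maps which exchange parameters are constructed in~\cite{PS}.
The link between commuting operators and B\"acklund transformations goes back to~\cite{PG}.
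Borodin--P\'ech\'e kernels with infinitely many parameters are studied in~\cite{BP,Dim}; their symbols have no branch cuts, while ours typically do.
To our knowledge, \eqref{sde} and its consequences are new.

Section~\ref{s:results} contains the definitions and the theorems.
The commutation relations are proved in Section~\ref{s:comm} and the semigroups are constructed in Section~\ref{s:flows}.
Sections~\ref{s:fredholm} and~\ref{s:limit} treat the exact formulas and their large time limit, and Section~\ref{s:sharp} the necessity of positivity.

\section{Models and main results}\label{s:results}

Let $\M$ be the set of positive Borel measures $Z$ on $\R$ with $\|Z\|_\varepsilon=\int e^{-\varepsilon|x|}Z(\d x)<\infty$ for all $\varepsilon>0$.
We identify a function with the measure of which it is the density, and we write $\ip Z\phi=\int\phi\,\d Z$.
Thus $\M$ contains the narrow wedge $\delta_0$, the flat profile and the exponential of a Brownian motion.
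Convergence in $\M$ means vague convergence with each $\|\cdot\|_\varepsilon$ bounded.
The space is Polish, and a set is relatively compact if each $\|\cdot\|_\varepsilon$ is bounded on it.

For a Markov kernel $K$ on $\M$, we write $KZ$ for a sample started from $Z$.
In a product of kernels, the rightmost factor acts first and all factors use independent randomness.
Identities between kernels are therefore identities in distribution, and $K_n\to K$ means $K_nZ\Rightarrow KZ$ for all $Z\in\M$.
We denote the digamma function by $\psi$, and a gamma variable with shape $\theta$, independent of everything else, by $\gamma_\theta$.

\subsection{CDRP with spiked boundary perturbation}

Let $\mathcal G_T$ be the Green's function of \eqref{she}.
The KPZ semigroup is $P_TZ(x)=\int\mathcal G_T(x,y)Z(\d y)$.
For $b\neq0$ and a two-sided standard Brownian motion $B$, set $f(x)=e^{B(x)+bx}$ and
\begin{equation}\label{defQ}
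Q_bZ(x)=f(x)A(x),\qquad
A(x)=\begin{cases}\int_{(-\infty,x]}Z(\d y)/f(y)&\text{if }b<0,\\ \int_{[x,\infty)}Z(\d y)/f(y)&\text{if }b>0.\end{cases}
\end{equation}
This is one step of the O'Connell--Yor polymer, directed to the right if $b<0$ and to the left if $b>0$.
For drifts $a_1,\dots,a_N$ of one sign and weights $\alpha_1,\dots,\alpha_N\ge0$, let $U(a,\alpha)=U_N$ where $U_0=0$ and $U_j=Q_{a_j}(U_{j-1}+\alpha_j\delta_0)$.

Fix $b_1,\dots,b_m<0<\beta_1,\dots,\beta_n$.
Separating the two families by $0$ is only a normalization, since multiplying the profile by $e^{vx}$ shifts all drifts by $v$.
Let $1/\omega_{k,l}$ be independent gamma variables with shapes $\beta_k-b_l$.
Define the log-gamma partition functions by $\alpha_{k,l}=\omega_{k,l}(\alpha_{k-1,l}+\alpha_{k,l-1})$ where $\alpha_{1,0}=1$ and the other boundary values vanish.
The $(m,n)$-spiked initial condition of~\cite{TV}, with all drifts measured in the variable $x$ as in~\cite{BCFV}, is
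\[
\Zc_0^{b,\beta}=U(b,\alpha_{n,\cdot})+U(\beta,\alpha_{\cdot,m}).
\]
For $n=0$ it is $Q_{b_m}\cdots Q_{b_1}\delta_0$, and similarly for $m=0$.

Let $u,T>0$ and $X\in\R$, and let $\Phi$ be analytic and non-zero off $\{s\in\R:|s|\ge\rho\}$.
Put
\[
G(z)=u^z\exp\Big(\frac{Tz^3}6-\frac{Tz}{24}+\frac{Xz^2}2\Big)\Phi(z)
\]
and
\begin{equation}\label{defD}
\D(\Phi)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int\!\cdots\!\int\det\Big[\frac1{z_i-w_j}\Big]_{i,j=1}^k\prod_{i=1}^k\frac{\pi}{\sin\pi(z_i-w_i)}\frac{G(z_i)}{G(w_i)}\frac{\d z_i\,\d w_i}{(2\pi\I)^2}.
\end{equation}
Here $w_i\in\mathcal C-\delta$ and $z_i\in\mathcal C+\delta$ with $0<\delta<\min(\rho,1/4)$, and $\mathcal C=\{-\frac XT\min(|y|/y_0,1)+\I y:y\in\R\}$ is oriented upwards.
For the symbols below, the value does not depend on $\delta$ and $y_0>0$ by Cauchy's theorem.
The series is a Fredholm determinant on $L^2(\mathcal C-\delta)$.
Constant factors in $\Phi$ are irrelevant, and $\ln\Phi$ will mean the logarithm of $\Phi/\Phi(0)$.

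\begin{theorem}[{\cite[Proposition 4.1]{TV}}, based on {\cite[Theorems 2.1 and 6.3]{BCFV}}]\label{t:known}
With $\Phi$ given by \eqref{spikedsymbol}, one has $\EE\exp(-uP_T\Zc_0^{b,\beta}(X))=\D(\Phi)$.
\end{theorem}

We use the determinant on the $w$ contour, that is, the form before the kernel is transferred to $L^2(\R_+)$ in~\cite[Section 6.5]{BCFV}.
In the notation of~\cite{TV}, our $u$ is $Se^{X^2/(2T)+T/24}$ and our $z$ is $\sigma z-X/T$.

\subsection{B\"acklund transformation and commuting flows}

Let $b$ and $c$ have the same sign with $\theta=|c|-|b|>0$.
Let $J$ be one half of a squared Bessel process of dimension $2\theta$, independent of $B$, so that $\d J=\theta\,\d t+\sqrt{2J}\,\d W$ and $J(0)=0$.
With $f$ and $A$ from \eqref{defQ}, we define
\begin{equation}\label{defR}
R_{b,c}Z(\d x)=Z(\d x)+f(x)J(A(x))\,\d x .
\end{equation}
For continuous $Z$ and $b<0$, It\^o's formula gives \eqref{sde} for $\widetilde Z=R_{b,c}Z$, see \eqref{ito}.
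Since $J(t)\eqd t\gamma_\theta$, the simplest example is $R_{b,c}\delta_0=\delta_0+\gamma_\theta e^{B(x)+bx}\mathbf 1_{x>0}$.

\begin{theorem}\label{t:backlund}
The kernels $P_T$, $Q_b$ and $R_{b,c}$ on $\M$ commute with each other for all values of their parameters.
Moreover,
\[
Q_cR_{b,c}=Q_b,\qquad R_{a,b}R_{b,c}=R_{a,c}.
\]
\end{theorem}

A positive measure $\mu$ on $\R$ is \emph{admissible} if it vanishes on some interval $(-\rho,\rho)$ and $\int s^{-2}\mu(\d s)<\infty$.

\begin{theorem}\label{t:flows}
There are Feller kernels $K_\mu$ on $\M$, indexed by the admissible measures, such that
\[
K_\mu P_T=P_TK_\mu,\qquad K_\mu K_\nu=K_{\mu+\nu},\qquad\lim_{t\downarrow0}K_{t\mu}=\Id .
\]
If $\mu$ is the Lebesgue measure between $b$ and $c$, then $K_\mu=e^{\psi(|b|)-\psi(|c|)}R_{b,c}$.
If it is the Lebesgue measure on the half-line which starts at $b$ and avoids $0$, then $K_\mu=e^{\psi(|b|)}Q_b$.
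\end{theorem}

From now on $K_\mu$ denotes the kernel constructed in Section~\ref{s:flows}.
For real $m,n\ge0$, the density
\begin{equation}\label{realrank}
\mu=m\mathbf 1_{(-\infty,b]}+n\mathbf 1_{[\beta,\infty)}
\end{equation}
defines an $(m,n)$-spiked initial condition $K_\mu\delta_0$.
For integer $m$ and $n$ it is a constant multiple of $\Zc_0^{b,\beta}$ with repeated parameters, see Proposition~\ref{p:spikes}.
The next theorem shows that signed measures do not occur, at least in the one-sided compactly supported case.

\begin{theorem}\label{t:sharp}
Let $\mu$ and $\nu$ be finite positive measures with compact support in $(-\infty,0)$.
There is a random $Z\in\M$ with $K_\mu Z\eqd K_\nu\delta_0$ if and only if $\mu\le\nu$.
In particular, for $0>b_1\ge\dots\ge b_m$ and $0>c_1\ge\dots\ge c_m$, the equation $Q_{c_1}\cdots Q_{c_m}Z\eqd Q_{b_1}\cdots Q_{b_m}\delta_0$ has a solution if and only if $c_l\le b_l$ for all $l$.
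\end{theorem}

\subsection{Exact formulas and large time limit}

For admissible $\mu$, with $s_j=s+j\operatorname{sgn}s$, let
\begin{equation}\label{defPhi}
\Phi_\mu(z)=\exp\int\lambda_s(z)\,\mu(\d s),\qquad\lambda_s(z)=\sum_{j\ge0}\frac{z^2}{s_j^2(s_j-z)}.
\end{equation}
For $s<0$ one has $\lambda_s(z)=\psi(|s|+z)-\psi(|s|)-z\psi'(|s|)$ and $\lambda_{-s}(z)=-\lambda_s(-z)$.
For \eqref{realrank}, $\Phi_\mu$ is $\Gamma(\beta-z)^n/\Gamma(z-b)^m$ times the exponential of an affine function.

\begin{theorem}\label{t:formula}
For admissible $\mu$, $u,T>0$ and $X\in\R$, the solution $\Zc^\mu$ of \eqref{she} with initial condition $K_\mu\delta_0$ satisfies
\[
\EE\,e^{-u\Zc^\mu(T,X)}=\D(\Phi_\mu).
\]
\end{theorem}

For $b<0<\beta$, let $f_+(x)=e^{B(x)+bx}\mathbf 1_{x>0}$ and $f_-(x)=e^{B(x)+\beta x}\mathbf 1_{x<0}$.
Let $\Zc^0,\Zc^+,\Zc^-$ be the values at $(T,X)$ of the solutions of \eqref{she} started from $\delta_0,f_+,f_-$ with the same noise.
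For instance, $\Zc^+/(\Zc^++\Zc^-)$ is the quenched probability that the CDRP with boundary weight $f_++f_-$ starts to the right of the origin.
Set
\[
\Phi_{\theta,\eta}(z)=\frac{\Gamma(z-b+\theta)\,\Gamma(\beta-z)}{\Gamma(z-b)\,\Gamma(\beta+\eta-z)}.
\]

\begin{theorem}\label{t:joint}
Let $d=\beta-b$, let $\theta,\eta>0$ with $\theta+\eta<d$, and put $\kappa=d+\theta+\eta$. Then
\[
\EE\Big[\frac{e^{-u\Zc^0}}{(1+u\Zc^+)^\theta(1+u\Zc^-)^\eta}\Big]=\sum_{k\ge0}(-1)^kC_k\,\D(\Phi_{\theta+k,\eta+k}),
\]
\[
C_k=\frac{(\theta)_k(\eta)_k}{k!}\,\frac{(\kappa+2k-1)\Gamma(\kappa+k-1)\Gamma(d)}{\Gamma(d+\theta+k)\Gamma(d+\eta+k)},
\]
where $(\cdot)_k$ is the rising factorial and $(\kappa-1)\Gamma(\kappa-1)$ means $\Gamma(\kappa)$.
The series converges absolutely, and these identities determine the joint law of $(\Zc^0,\Zc^+,\Zc^-)$.
\end{theorem}

For the large time limit, let
\[
\ell(z)=\int\Big(\frac1{s-z}-\frac1s\Big)\mu(\d s).
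\]
Up to an affine term, this is the general Pick function which is real analytic near $0$.
For $Y\in\R$, let $F_{\mu,Y}(r)=\det(1-\mathrm K)_{L^2(r,\infty)}$ with
\[
\mathrm K(x,y)=\frac1{(2\pi\I)^2}\int\d w\int\d z\,\frac1{z-w}\,\frac{e^{z^3/3+Yz^2-zy+\ell(z)}}{e^{w^3/3+Yw^2-wx+\ell(w)}}.
\]
The contours are oriented upwards and consist of the rays from $\delta$ at angles $\pm\pi/3$ for $z$ and from $-\delta$ at angles $\pm2\pi/3$ for $w$.

\begin{theorem}\label{t:limit}
Let $\mu$ be admissible, $\sigma=(2/T)^{1/3}$ and $\mu_T(E)=\sigma\mu(E/\sigma)$.
Then $F_{\mu,Y}$ is a continuous probability distribution function, and
\[
\lim_{T\to\infty}\PP\Big(\frac{\ln\Zc^{\mu_T}(T,2^{1/3}YT^{2/3})+T/24}{(T/2)^{1/3}}+\ell'(0)\le r\Big)=F_{\mu,Y}(r).
\]
\end{theorem}

For \eqref{realrank} we have $e^{\ell(z)}=(1-z/b)^m(1-z/\beta)^{-n}$.
Hence the Borodin--P\'ech\'e formula defines a probability distribution for all real $m,n\ge0$.

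\section{Commutation relations}\label{s:comm}

Theorem~\ref{t:backlund} follows from three propositions.
The reflection $x\mapsto-x$ preserves $P_T$ and changes the sign of all parameters, so we treat only negative parameters whenever this is enough.

\begin{proposition}\label{p:spikes}
The kernels $Q_b$ commute with each other and with $P_T$.
Furthermore, $\Zc_0^{b,\beta}\eqd Q_{b_m}\cdots Q_{b_1}Q_{\beta_n}\cdots Q_{\beta_1}\delta_0$.
\end{proposition}

\begin{proposition}\label{p:quotient}
$Q_cR_{b,c}=Q_b$.
\end{proposition}

\begin{proposition}\label{p:cancel}
For a random $Z\in\M$ and $c\ne0$, the law of $Q_cZ$ determines the law of $Z$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:backlund}]
If a kernel $K$ commutes with $Q_b$ and $Q_c$, then
\[
Q_cR_{b,c}K=Q_bK=KQ_b=KQ_cR_{b,c}=Q_cKR_{b,c},
\]
and Proposition~\ref{p:cancel} gives $R_{b,c}K=KR_{b,c}$.
We apply this first to $K=P_T$ and $K=Q_a$, and then to $K=R_{b',c'}$.
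Finally $Q_cR_{b,c}R_{a,b}=Q_a=Q_cR_{a,c}$, and we cancel $Q_c$ again.
\end{proof}

We need the Burke property and a continuity statement.

\begin{lemma}[{\cite[Theorem 5]{OY}}, \cite{MY}]\label{l:burke}
Let $\ln f$ and $\ln g$ be independent two-sided Brownian motions with real drifts $b>c$.
Set $\Sigma(x)=\int_{-\infty}^xf/g$, $\hat f=g\Sigma$ and $\hat g=f/\Sigma$.
Then $\ln\hat f$ and $\ln\hat g$ have the increments of independent Brownian motions with drifts $b$ and $c$.
For each $x$, the ratio $f(x)/\hat f(x)$ has the law of $\gamma_{b-c}$ and is independent of these increments on $(-\infty,x]$.
\end{lemma}

\begin{lemma}\label{l:cont}
For almost every realization of $B$, $J$ and $\xi$, the maps $Q_b$, $R_{b,c}$, $P_T$ and $Z\mapsto P_TZ(X)$ are continuous on $\M$.
Moreover, $Z_n\to Z$ implies $|Q_bZ_n-Q_bZ|\to0$ in $\M$.
\end{lemma}

\begin{proof}
Since $B(x)=o(|x|)$, we have $Q_bZ(x)\le Ce^{3\varepsilon|x|}\|Z\|_\varepsilon$ for $2\varepsilon<|b|$.
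Since $J(t)\le C(t^{1-\varepsilon}+t^{1+\varepsilon})$, we also have $fJ(A)\le C(f^\varepsilon(Q_bZ)^{1-\varepsilon}+f^{-\varepsilon}(Q_bZ)^{1+\varepsilon})$.
If $Z_n\to Z$, then the functions $A$ converge off the atoms of $Z$, and dominated convergence applies.
The claims on $P_T$ hold because $\mathcal G_T$ is continuous and at most $C(1+x^4+y^4)$ times the heat kernel~\cite[Sections 2--3]{AJRS}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:spikes}]
Let $Q[f]$ be the operator \eqref{defQ} built from $f$; it depends only on the increments of $\ln f$.
In Lemma~\ref{l:burke} we have $\hat g/\hat f=\Sigma'/\Sigma^2$ and $\Sigma(\infty)=\infty$.
Direct integration shows that $Q[g]Q[f]$ and $Q[\hat f]Q[\hat g]$ have the same integral kernel, namely
\[
\frac{g(x)}{f(y)}\big(\Sigma(x)-\Sigma(y)\big)_+\quad\text{if }c<b<0,\qquad\frac{g(x)}{f(y)}\Sigma(x\wedge y)\quad\text{if }c<0<b.
\]
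Together with reflection, this proves $Q_cQ_b=Q_bQ_c$.

Let $\mathcal G^N(x,y)$ be the integral kernel of $(\sqrt N\,Q_{-\sqrt N-1/2})^{\lfloor TN\rfloor+1}$ evaluated at $(x+T\sqrt N,y)$.
By~\cite[Theorem 3.9]{GRSS} and Brownian scaling, $\mathcal G^N\to\mathcal G_T$ in finite-dimensional distributions.
The means are gamma densities which converge boundedly to the heat kernel.
It follows that $\int\mathcal G^N\d\pi\Rightarrow\int\mathcal G_T\,\d\pi$ for every finite measure $\pi$ on $\R^2$.
Indeed, all moments converge when both fields are truncated at a level $C$, and the expected truncation error tends to $\int\EE(\mathcal G_T-C)_+\d\pi$, which is small for large $C$.
For compactly supported $Z$ and $\phi\in C_c^+$, we already know that $\ip{Q_b\mathcal G^NZ}\phi\eqd\ip{\mathcal G^NQ_bZ}\phi$.
Given the Brownian motion of $Q_b$, both sides are integrals of $\mathcal G^N$ against finite measures.
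Hence $Q_bP_TZ\eqd P_TQ_bZ$, and Lemma~\ref{l:cont} extends this to $\M$.

For the last claim, let $c<0<b$, let $V$ be a measure on $(-\infty,0]$, and let $[\,\cdot\,]_-$ denote restriction to this half-line.
For $y>0$ we have $Q[\hat g]V(y)=Q[\hat g]V(0)\,\hat g(y)/\hat g(0)$.
Under $Q[\hat f]$, this part has the same effect on $(-\infty,0]$ as an atom at $0$ of mass $\Sigma(0)Q[\hat g]V(0)$.
So Lemma~\ref{l:burke} gives
\[
[Q_cQ_bV]_-\eqd Q_b\big([Q_cV]_-+\gamma_{b-c}^{-1}\,Q_cV(0)\,\delta_0\big)
\]
with a single sample of $Q_cV$ on the right.
By induction over the lines $\beta_1,\dots,\beta_n$, we get $[Q_{b_l}U(\beta,\alpha_{\cdot,l-1})]_-\eqd U(\beta,\alpha_{\cdot,l})$ conditionally on the weights $\omega_{k,j}$ with $j<l$.
The value of this function at $0$ is $\alpha_{n,l}$.
Now let $V_l=Q_{b_l}V_{l-1}$ where $V_0=Q_{\beta_n}\cdots Q_{\beta_1}\delta_0=U(\beta,\alpha_{\cdot,0})$.
Then $([V_m]_-,(V_l(0))_{l\ge1})$ has the law of $(U(\beta,\alpha_{\cdot,m}),\alpha_{n,\cdot})$.
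On $x>0$, $V_m$ equals $U(b,(V_l(0))_{l\ge1})$, built from independent Brownian increments.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:quotient}]
We use a filtering argument in the spirit of~\cite{RP}.
Let $c<b<0$.
By Lemma~\ref{l:cont}, we may assume that $Z$ consists of finitely many atoms.
Put $Y=fJ(A)$ and $V=Q[g](Z+Y)$ where $\ln g$ has drift $c$.
We show that from the first atom on,
\begin{equation}\label{filter}
Y(x)/V(x)\text{ has the law of }\gamma_\theta\text{ and is independent of }V|_{(-\infty,x]}.
\end{equation}

At an atom of mass $a$, the process $V$ jumps from a value $v$ to $v+a$.
By the scaling and Markov properties of $J$, the process $Y$ makes one transition of $J$ over time $a$.
This transition maps the law of $v\gamma_\theta$ to that of $(v+a)\gamma_\theta$, because $J(t)\eqd t\gamma_\theta$.
Hence \eqref{filter} holds at the first atom, where $v=0$, and it survives each later jump.

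Suppose that \eqref{filter} holds at an atom, which we place at $0$.
Until the next atom,
\[
Y(x)=Y(0)f(x),\qquad V(x)=Y(0)\,g(x)\Big(\frac{V(0)}{Y(0)}+\int_0^x\frac fg\Big).
\]
The ratio $V(0)/Y(0)$ has the law of $\Sigma(0)$ in Lemma~\ref{l:burke}.
Therefore $(V/V(0),Y/V)$ has the law of $(\hat f/\hat f(0),f/\hat f)$ on this interval, independently of the past of $V$.
So \eqref{filter} persists, and $\ln V$ moves as a Brownian motion with drift $b$.
A process which moves like this between the atoms and jumps by their masses has the law of $Q_bZ$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cancel}]
Let $c<b<0$.
We first show that
\begin{equation}\label{otherorder}
R_{b,c}Q_cZ\eqd Q_bZ\quad\text{if the support of $Z$ is bounded from the left.}
\end{equation}
The process $V=Q_cZ$ solves $\d V=Z(\d x)+(c+\frac12)V\d x+V\d B'$.
Let $Y=fJ(A)$ where $A(x)=\int_{-\infty}^xV/f$.
We work in the filtration generated by the increments of $B,B'$ up to $x$ and by $J$ up to time $A(x)$.
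There $N=J(A)-\theta A$ is a continuous local martingale, orthogonal to $B$ and $B'$, with $\d\langle N\rangle=2J(A)\,\d A$.
Thus
\begin{equation}\label{ito}
\d Y=\big(\theta V+(b+\tfrac12)Y\big)\d x+Y\d B+f\,\d N,\qquad f^2\,\d\langle N\rangle=2VY\d x.
\end{equation}
The sum $V+Y$ has drift $Z(\d x)+(b+\frac12)(V+Y)\d x$, and its martingale part has bracket $(V+Y)^2\d x$.
By L\'evy's characterization it solves the linear equation of $Q_bZ$, which proves \eqref{otherorder}.

For general $Z$, fix $x_0$ and let $\hat Z=Q_cZ(x_0)\delta_{x_0}+Z|_{(x_0,\infty)}$.
This measure is independent of the Brownian increments after $x_0$, so the restriction of $Q_cZ$ to $[x_0,\infty)$ has the law of $Q_c\hat Z$.
By \eqref{otherorder}, the law of $Q_cZ$ determines $\EE e^{-\ip{Q_b\hat Z}\phi}$ for $\phi\in C_c^+$ and $b\in(c,0)$.
This expectation involves $B$ only on a bounded interval, so by the Cameron--Martin formula it extends to an entire function of $b$.
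It is therefore determined for all $b<0$.
As $b\to-\infty$, we have $|b|\ip{Q_b\hat Z}\phi\to\ip{\hat Z}\phi$.
Hence the law of $Z|_{(x_0,\infty)}$ is determined for every $x_0$.
\end{proof}

\section{Construction of the commuting flows}\label{s:flows}

A \emph{word} is a finite product of kernels $Q_b$, $R_{b,c}$ and multiplications by positive constants.
Words commute, by Theorem~\ref{t:backlund} and the scaling of $J$.
The symbol of a word is the product of the symbols of its factors.
The symbol of $e^r$ is $e^{rz}$, that of $Q_b$ is $1/\Gamma(z-b)$ if $b<0$ and $\Gamma(b-z)$ if $b>0$, and that of $R_{b,c}$ is the symbol of $Q_b$ divided by that of $Q_c$.

For Borel $\phi\ge0$, let $H_K(Z,\phi)=\EE e^{-\ip{KZ}\phi}$.
We write $K\preceq K'$ if $H_K\ge H_{K'}$.
It suffices to check this for $\phi\in C_c^+$, so the relation passes to limits.
It implies $KK''\preceq K'K''$, hence words can be compared factor by factor.
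A family of kernels is \emph{tight} if the laws of $KZ$ are tight when $K$ runs over the family and $Z$ over any compact set.
Products of two tight families are tight.

\begin{proposition}\label{p:laplace}
For $c<b<0$ and $\theta=b-c$, we have $H_{R_{b,c}}(Z,\phi)=e^{-\ip Z\phi}\,\EE\,\Xi(Z,\phi)^{-\theta}$ where
\begin{equation}\label{Xi}
\Xi(Z,\phi)=1+\sum_{k\ge1}\ \int_{y_1\le x_1<y_2\le x_2<\dots<y_k\le x_k}\ \prod_{i=1}^k\frac{f(x_i)}{f(y_i)}Z(\d y_i)\phi(x_i)\,\d x_i .
\end{equation}
In particular, $\Id\preceq R_{b,b-\theta}\preceq R_{b',b'-\theta}$ for $b<b'<0$.
Moreover, for every word $K$ and continuous $\phi\in\M$, there is a random continuous $\phi^K\in\M$ such that $H_K(Z,\phi)=\EE e^{-\ip Z{\phi^K}}$ for all $Z$.
\end{proposition}

\begin{proposition}\label{p:compact}
The closure of a tight family of words is compact, metrizable and tight, and it consists of Feller kernels which commute with $P_T$.
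If $K_n\to K$ and $K_n'\to K'$ within such closures, then $K_nK_n'\to KK'$.
\end{proposition}

\begin{proposition}\label{p:small}
The words with all parameters outside $(-3,3)$ and with $|\ln\Phi|\le C$ on $[-2,2]$ form a tight family.
If $K_n$ are such words and $\ln\Phi_n\to0$ on $[-2,2]$, then $K_n\to\Id$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:flows}]
First let $\mu\neq0$ have compact support in $(-\infty,0)$ and total mass $|\mu|$.
Let $q(0)=\max\operatorname{supp}\mu$ and $q(t)=\max\{s:\mu([s,0))\ge t\}$ for $0<t\le|\mu|$.
For $h=2^{-i}<|q(0)|$, define
\[
\Pi_h(\mu)=\prod_{1\le j\le|\mu|/h}R_{q(jh),q(jh)-h},\qquad\Pi_h^+(\mu)=\prod_{0\le j\le|\mu|/h}R_{q(jh)+h,q(jh)} .
\]
We view $R_{b,c}$ as a block occupying $[c,b]$.
In both products, the sum of the Lebesgue measures on the blocks converges weakly to $\mu$ as $h\to0$.

If $h'<h$, then $\Pi_h\preceq\Pi_{h'}\preceq\Pi_h^+$.
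To see this, cut every block of length $h$ into blocks of length $h'$ using Theorem~\ref{t:backlund}.
Since $q$ is non-increasing, each product is then obtained from the previous one by moving blocks to the right and adding blocks, and Proposition~\ref{p:laplace} applies.
Testing the upper bound with small multiples of $e^{-\varepsilon|x|}$ shows that the family $\Pi_h(\mu)$ is tight.
Its Laplace functionals are monotone, so it converges to a kernel $R_\mu$, and
\begin{equation}\label{sandwich}
\Id\preceq\Pi_h(\mu)\preceq R_\mu\preceq\Pi_h^+(\mu).
\end{equation}

The number of blocks of $\Pi_h(\mu)$ with right endpoint at least $s$ is $\lfloor\mu([s,0))/h\rfloor$.
Since $\lfloor x\rfloor+\lfloor y\rfloor\le\lfloor x+y\rfloor\le\lfloor x\rfloor+\lfloor y\rfloor+1$, we get
\[
\Pi_h(\mu)\Pi_h(\nu)\preceq\Pi_h(\mu+\nu)\preceq\Pi_h(\mu)\Pi_h(\nu)R_{a,a-h},\qquad a=\max\operatorname{supp}(\mu+\nu).
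\]
By Proposition~\ref{p:laplace}, $R_{b,b-\theta}$ is continuous in $(b,\theta)$ and tends to $\Id$ as $\theta\to0$.
Hence $R_\mu R_\nu=R_{\mu+\nu}$.
The same continuity gives $R_{t\mu}\to\Id$ by \eqref{sandwich}, and $R_\mu=R_{b,c}$ for the Lebesgue measure on $[c,b]$.

For compact support in $(0,\infty)$, we define $R_\mu$ by reflection.
For any compactly supported admissible $\mu$, we let $R_\mu$ be the product of the two one-sided kernels, with $R_0=\Id$, and we set
\begin{equation}\label{KR}
K_\mu=\exp\Big(-\int\psi'(|s|)\,\mu(\d s)\Big)R_\mu .
\end{equation}
The logarithm of the symbol of a block is the integral of $\lambda_s(z)+z\psi'(|s|)$ over the block.
So $K_\mu$ is a limit of words whose symbols converge locally uniformly to $\Phi_\mu$.

For general admissible $\mu$, let $\mu^M$ be its restriction to $[-M,M]$.
The kernels $K_{\mu^M}=K_{\mu^3}K_{\mu^M-\mu^3}$ lie in the closure of a tight family of words, by Proposition~\ref{p:small}.
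The same proposition, applied to sufficiently fine approximating words, gives $K_{\mu^{M'}-\mu^M}\to\Id$ as $M'>M\to\infty$.
By Proposition~\ref{p:compact}, all subsequential limits of $K_{\mu^M}$ then coincide, and we call the limit $K_\mu$.
Additivity and commutation with $P_T$ pass to the limit.
Proposition~\ref{p:small} also gives $K_{t(\mu-\mu^3)}\to\Id$, hence $K_{t\mu}\to\Id$.
The statement on half-lines follows from $e^{\psi(|b|+\theta)}\sim\theta$ and $\Xi(Z,\phi/\theta)^{-\theta}\to e^{-\ip{Q_bZ}\phi}$ as $\theta\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:laplace}]
For $0\le t_1\le\dots\le t_N$ and $p_i\ge0$, with the convention $t_{i_0}=0$,
\[
\EE e^{-\sum p_iJ(t_i)}=\det\big[\delta_{ij}+p_i(t_i\wedge t_j)\big]^{-\theta}=\Big(1+\sum_{k\ge1}\sum_{i_1<\dots<i_k}\prod_{j=1}^kp_{i_j}(t_{i_j}-t_{i_{j-1}})\Big)^{-\theta}.
\]
For $\theta=1/2$ this is a Gaussian integral, and the general case follows from the additivity of squared Bessel processes~\cite[Chapter XI]{RY}.
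Conditioning on $f$ and approximating the image of $f\phi\,\d x$ under $A$ by atomic measures gives \eqref{Xi}.
The order relations hold because $\Xi\ge1$ and $f(x)/f(y)$ increases with $b$ for $x\ge y$.

The same computation applies to the function $y\mapsto\phi(y)+f(y)^{-1}J(\int_y^\infty f\phi)$, which is a sample of $R_{-b,-c}\phi$, integrated against $Z$.
It produces the same $\Xi$, so this function can serve as $\phi^K$ for $K=R_{b,c}$.
For $K=Q_b$ we take $\phi^K=Q_{-b}\phi$ by Fubini's theorem, and for a word we iterate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:compact}]
We show that the maps $Z\mapsto\operatorname{Law}(KZ)$ are equicontinuous.
Let $K_n$ belong to the family and let $Z_n\to Z$.
Along a subsequence, $K_nZ_n\Rightarrow W$ and $K_nZ\Rightarrow W'$, and we must show $W\eqd W'$.
Let $V_n=Q_{-1}Z_n$ and $V=Q_{-1}Z$ with one Brownian motion, which we fix for the moment.
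For $\phi\in C_c^+$, the last part of Proposition~\ref{p:laplace} gives
\[
|H_{K_n}(V_n,\phi)-H_{K_n}(V,\phi)|\le1-H_{K_n}(|V_n-V|,\phi)=1-H_{K_n}(t_n|V_n-V|,\phi/t_n).
\]
By Lemma~\ref{l:cont}, we can choose $t_n\to\infty$ with $t_n|V_n-V|\to0$ in $\M$.
By tightness, the right-hand side then tends to $0$.
Averaging over the Brownian motion and commuting $K_n$ with $Q_{-1}$ yields $Q_{-1}W\eqd Q_{-1}W'$.
So $W\eqd W'$ by Proposition~\ref{p:cancel}.

The Arzel\`a--Ascoli theorem now gives the properties of the closure.
In particular, within it $K_n\to K$ and $Z_n\to Z$ imply $K_nZ_n\Rightarrow KZ$.
By Skorokhod's representation the same holds for random $Z_n\Rightarrow Z$, which is the claim on products.
Commutation with $P_T$ passes to limits by Lemma~\ref{l:cont}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:small}]
Let $\mathcal E(Z,Z')=\iint e^{-|x-y|/2}Z(\d x)Z'(\d y)$ and $\mathcal E(Z)=\mathcal E(Z,Z)$.
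This is the square of an $H^{-1}$ norm.
We claim that a word $K$ in the family has $\EE KZ=\chi*Z$ for a positive measure $\chi$, and that
\begin{equation}\label{moments}
\int e^{-zx}\chi(\d x)=\frac{\Phi(z+\frac12)}{\Phi(z-\frac12)}\quad\text{for }z\in[-1,1],\qquad\EE\,\mathcal E(KZ)=\frac{\Phi(1)}{\Phi(-1)}\,\mathcal E(Z).
\end{equation}
Both identities are multiplicative, so by $Q_cR_{b,c}=Q_b$ it suffices to check them for $Q_b$ with $b<0$.
With $a=|b|-\frac12$, we have $\chi(\d x)=e^{-ax}\mathbf 1_{x>0}\,\d x$, which gives the first one.
For the second, two points of $Z$ at distance $y$ contribute
\[
\int_0^\infty\!\!\int_y^\infty e^{-ax_1-a(x_2-y)+(x_1\wedge x_2-y)_+-|x_1-x_2|/2}\,\d x_2\,\d x_1=\frac{e^{-y/2}-e^{-ay}}{a^2-\frac14}+\frac{e^{-ay}}{a^2-\frac14},
\]
where the two terms come from $x_1<y$ and $x_1>y$.
Since $\Phi(1)/\Phi(-1)=1/(a^2-\frac14)$, this proves \eqref{moments}.

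For $\varepsilon\le1$ we get $\EE\|KZ\|_\varepsilon\le\|Z\|_\varepsilon\int e^{|x|}\chi(\d x)\le C'\|Z\|_\varepsilon$, which is tightness.
If $\ln\Phi_n\to0$, then $\chi_n\to\delta_0$ weakly.
For finite $Z$, therefore,
\[
\EE\,\mathcal E(K_nZ-Z)=\Big(\frac{\Phi_n(1)}{\Phi_n(-1)}+1\Big)\mathcal E(Z)-2\mathcal E(\chi_n*Z,Z)\to0.
\]
Thus every limit point of $K_n$ fixes the finite measures.
These are dense, so by Proposition~\ref{p:compact} the limit point is $\Id$.
\end{proof}

\section{Fredholm determinant formulas}\label{s:fredholm}

Theorem~\ref{t:known} does not cover a factor $R_{b,c}$ unless it is absorbed by a factor $Q_c$.
We insert many distant spikes which together act almost as the identity, and we use them as interpolation nodes in the variable $c$.
This requires a bound on $\D$ which is stronger than Hadamard's.

\begin{proposition}\label{p:bound}
Let $\mathcal N=\int|G(z)||\d z|\cdot\int e^{T\delta|w|^2/8}|G(w)|^{-1}|\d w|$.
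For every $a>0$, we have $|\D(\Phi)|\le C\exp(C\mathcal N^{1/a})$ with $C$ independent of $\Phi$.
Under a uniform bound
\begin{equation}\label{dom}
\big|\ln|\Phi(z)|\big|\le C+T\delta|z|^2/4\quad\text{on the two contours},
\end{equation}
$\D(\Phi)$ is continuous under pointwise convergence of $\Phi$, and it inherits analytic dependence on a parameter.
\end{proposition}

\begin{proposition}\label{p:words}
If $K$ is a word with symbol $\Phi$, then $\EE\exp(-uP_TK\delta_0(X))=\D(\Phi)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:formula}]
On the contours, $|t-z|\ge(|t|+|z|)/C$ for all real $t$ with $|t|\ge\rho$. Hence
\begin{equation}\label{lambdabound}
\int|\lambda_s(z)|\,\mu(\d s)\le C|z|^2\int\frac{\mu(\d s)}{|s|(|s|+|z|)}=o(|z|^2).
\end{equation}
So \eqref{dom} holds uniformly in each of the two limits, $h\to0$ and $M\to\infty$, which define $K_\mu$.
The function $Z\mapsto\EE\exp(-uP_TZ(X))$ is bounded and continuous by Lemma~\ref{l:cont}.
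We can thus pass to both limits in Proposition~\ref{p:words}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:joint}]
For arbitrary $\theta,\eta>0$, Gauss's summation formula shows that
\[
p_k(\theta,\eta)=\frac{\Gamma(d+\theta)\Gamma(d+\eta)}{\Gamma(d)\Gamma(d+\theta+\eta+k)}\frac{(\theta)_k(\eta)_k}{k!},\qquad k\ge0,
\]
is the law of a random variable $N$.
Given $N$, let $V_+$ and $V_-$ be independent gamma variables with shapes $\theta+N$ and $\eta+N$, independent of $B$.
With $c=b-\theta$, we claim that
\begin{equation}\label{twosided}
R_{b,c}R_{\beta,\beta+\eta}\delta_0\eqd\delta_0+V_+f_++V_-f_- .
\end{equation}

By Proposition~\ref{p:cancel}, it suffices to compare the two sides after applying $Q_c$.
The left-hand side becomes $Q_b(\delta_0+\gamma_\eta f_-)$.
By Lemma~\ref{l:burke}, this has the law of $Sf_-+(1+S)f_+$ with $S=\gamma_\eta/\gamma_d$.
In the same way the right-hand side becomes $S'f_-+Q_c((1+S')\delta_0+V_+f_+)$ with $S'=V_-/\gamma_{d+\theta}$.
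The joint density of $(N,S')$ at $(k,s)$ is proportional to
\[
\frac{(\theta)_k}{k!}\Big(\frac s{1+s}\Big)^k(1+s)^{-\theta}\cdot s^{\eta-1}(1+s)^{-\eta-d}.
\]
Thus $S'\eqd S$.
Given $S'$, the variable $N$ is negative binomial, and $V_+$ has the law of $(1+S')\gamma_\theta$.
Since $Q_c(\delta_0+\gamma_\theta f_+)\eqd f_+$ by Proposition~\ref{p:quotient}, \eqref{twosided} follows.

Let $M_j$ be the expectation in the theorem with exponents $\theta+j$ and $\eta+j$.
Proposition~\ref{p:words} and \eqref{twosided} give
\[
\D(\Phi_{\theta+k,\eta+k})=\sum_{i\ge0}p_i(\theta+k,\eta+k)M_{k+i}\in[0,1].
\]
By Stirling's formula $C_k=O(k^{\theta+\eta-d-1})$, so the resulting double series converges absolutely.
In it, $M_j$ has the coefficient
\[
\frac{(\theta)_j(\eta)_j}{j!}\sum_{k=0}^j(-1)^k\binom jk\frac{(\kappa+2k-1)\Gamma(\kappa+k-1)}{\Gamma(\kappa+k+j)}.
\]
This equals $1$ for $j=0$.
For $j\ge1$ the $k$th summand is $(-1)^k(t_k+t_{k-1})$ where $t_k=\binom{j-1}k\Gamma(\kappa+k)/\Gamma(\kappa+k+j)$ and $t_{-1}=0$, so the sum vanishes.
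Finally, for each $u$ the transform in $(\theta,\eta)$ determines the measure $\EE[e^{-u\Zc^0};(\Zc^+,\Zc^-)\in\cdot\,]$, and these measures determine the joint law.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bound}]
On the contours, $z-w$ stays at a positive distance from the integers.
All the claims therefore follow from the termwise estimate
\begin{equation}\label{cauchy}
\Big|\det\Big[\frac1{z_i-w_j}\Big]_{i,j=1}^k\Big|\le C^kk^{-ak}\exp\Big(\frac{T\delta}8\sum_j|w_j|^2\Big).
\end{equation}
To prove it, fix $p$ and let $k\ge p$.
Order the $w_j$ along their contour and form $N=\lfloor k/p\rfloor$ groups of $p$ consecutive points.
In each group, replace the columns by their Newton divided differences.
This extracts the Vandermonde determinant of the group.
The new entries are products of at most $p$ factors $1/(z_i-w_j)$, so they are bounded.
The diameters of the groups sum to at most $CW$ where $W=\max_j|w_j|$.
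By Hadamard's inequality and the inequality of arithmetic and geometric means, the determinant is at most $C^kk^{k/2}(CW/N)^q$ with $q=Np(p-1)/2$.
Since $W^q\le(Cq)^{q/2}e^{T\delta W^2/8}$, we obtain \eqref{cauchy} with $a=(p-3)/4$, and $p$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:words}]
We use induction on the number of factors $R$.
If there is none, the claim follows from Theorem~\ref{t:known} and Proposition~\ref{p:spikes}, as a constant factor only changes $u$.
Assume the claim for all words with at most as many factors $R$ as $K$, and let $\Phi$ be the symbol of $K$.
By reflection, it is enough to prove it for $R_{b,b-\theta}K$ with $b<0$.

For a large integer $M$, let $L_M=\prod_{j=M}^{M^2}e^{2\psi(j)}Q_{-j}Q_j$.
Its symbol $\Phi_M$ has modulus $1$ on the imaginary axis, and
\[
(\ln\Phi_M)'(z)=\sum_{j=M}^{M^2}\sum_{k\ge j}\frac{2z^2}{k(k^2-z^2)}=O\big(|z|^2/M\big)
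\]
in every fixed vertical strip.
Hence $\Phi_M\to1$, and $|\ln|\Phi_M(z)||\le C(1+|z|^2)/M$ on the contours.
By Proposition~\ref{p:small}, $L_M\to\Id$.

With $W=P_TL_MK\delta_0$, define
\[
E_M(\theta)=\EE\Big[e^{-uW(X)}\big(1+uQ_bW(X)\big)^{-\theta}\Big],\qquad
D_M(\theta)=\D\Big(\Phi(z)\Phi_M(z)\frac{\Gamma(z-b+\theta)}{\Gamma(z-b)\Gamma(\theta-b)}\Big).
\]
The function $E_M$ is analytic and bounded by $1$ for $\Re\theta>0$.
For real $\theta>0$, \eqref{defR} and Theorem~\ref{t:backlund} give
\[
E_M(\theta)=\EE\exp\big(-uP_TL_MR_{b,b-\theta}K\delta_0(X)\big).
\]
At $\theta_j=b+j$ with $M\le j\le M^2$, the new factor is absorbed, since $R_{b,-j}Q_{-j}=Q_b$.
By the induction hypothesis, $E_M(\theta_j)=D_M(\theta_j)$.

Let $\theta_*=|X|/T+2$.
On $\Re\zeta\ge1$ we have $|\psi(\zeta)|\le C\ln(1+|\zeta|)$ and $|\Im\psi(\zeta)|\le C$.
Integrating first horizontally and then vertically gives
\[
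\Big|\ln\Big|\frac{\Gamma(z-b+\theta)}{\Gamma(\theta-b)}\Big|\Big|\le C(\ln|\theta|+|\Im z|)
\]
for $\Re\theta\ge\theta_*$ and $z$ on the contours.
So $\mathcal N\le C|\theta|^C$.
By Proposition~\ref{p:bound}, $D_M$ is analytic in this half-plane and $|D_M(\theta)|\le Ce^{|\theta|^{1/2}}$, uniformly in large $M$.
Therefore $(E_M(\theta)-D_M(\theta))e^{-2\sqrt\theta}$ is uniformly bounded there.
Dividing by the Blaschke factors of the zeros $\theta_j$, we get for fixed real $\theta>\theta_*$
\[
|E_M(\theta)-D_M(\theta)|\le Ce^{2\sqrt\theta}\prod_{j=M}^{M^2}\Big|\frac{\theta_j-\theta}{\theta_j+\theta-2\theta_*}\Big|\to0,
\]
because $\sum_{j=M}^{M^2}1/j\to\infty$.
Since $L_M\to\Id$ and $\Phi_M\to1$, this proves the claim for $\theta>\theta_*$.
Both sides of the claim are real analytic in $\theta\in(0,\infty)$, so it holds for all $\theta>0$.
\end{proof}

\section{Large time limit}\label{s:limit}

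\begin{proof}[Proof of Theorem~\ref{t:limit}]
We apply Theorem~\ref{t:formula} to $\mu_T$ with $X=2Y/\sigma^2$ and $u=\exp(T/24+(\ell'(0)-r)/\sigma)$.
In \eqref{defD} we substitute $\sigma z,\sigma w$ for $z,w$.
Since $X/T=\sigma Y$, the new contours can be chosen independently of $T$.
We have
\[
\ln\Phi_{\mu_T}(\sigma z)=\int\sum_{j\ge0}\frac{z^2}{t_j^2(t_j-z)}\,\mu(\d s),\qquad t_j=s+\frac j\sigma\operatorname{sgn}s .
\]
For $\sigma\le1$ this obeys the bound \eqref{lambdabound} uniformly.
Only $j=0$ survives as $\sigma\to0$, and the limit is $\ell(z)-\ell'(0)z$.
Thus $G(\sigma z)\to e^{z^3/3+Yz^2-rz+\ell(z)}$.
The factor $\sigma\pi/\sin(\sigma\pi(z-w))$ is uniformly bounded and tends to $1/(z-w)$.
By \eqref{cauchy}, the series converges term by term.

In the limit no poles of the sine are left.
The function $\ell$ is $o(|z|^2)$ in sectors away from the real axis, so we can deform the contours to those of $\mathrm K$.
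There $\Re(z-w)\ge2\delta$, and writing $e^{-r(z_i-w_j)}/(z_i-w_j)=\int_r^\infty e^{-x(z_i-w_j)}\d x$ identifies the limit as $F_{\mu,Y}(r)$.
This function is continuous and tends to $1$ as $r\to\infty$.
If $\zeta_T$ is the random variable in the theorem, we have shown that
\[
\EE\exp\big(-e^{(\zeta_T-r)/\sigma}\big)\to F_{\mu,Y}(r)\quad\text{for all }r.
\]
Since $\exp(-e^{x/\sigma})\to\mathbf 1_{x<0}$ uniformly away from $0$, it follows that $\PP(\zeta_T\le r)\to F_{\mu,Y}(r)$.

It remains to exclude loss of mass at $-\infty$.
If $\mu$ has compact support, then $R_{\mu_T}\succeq\Id$, and the constant in \eqref{KR} satisfies $\sigma\int\psi'(|s|)\mu_T(\d s)\to\ell'(0)$.
Hence
\[
F_{\mu,Y}(r)\le F_{0,Y}(r)=F_{\mathrm{GUE}}(r+Y^2).
\]
The inequality extends to all admissible $\mu$ by truncation and dominated convergence in the Fredholm series.
\end{proof}

\section{Necessity of positivity}\label{s:sharp}

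We recover $\mu$ from the cost of keeping the profile below a long convex barrier.
Let $g$ be convex and piecewise linear on $[0,1]$ with $g(0)=0$, and set
\[
\phi_L(x)=e^{-Lg(x/L)}\mathbf 1_{[0,L]}(x),\qquad i_\mu(p)=\int(s-p)_+\,\mu(\d s),\qquad I_\mu(g)=\int_0^1i_\mu(g'(x))\,\d x .
\]
We write $H_\mu$ for $H_{R_\mu}$.

\begin{proposition}\label{p:ldp}
Let $\mu$ be finite with compact support in $(-\infty,0)$, and let $\varepsilon>0$. As $L\to\infty$,
\begin{align}
H_\mu(\delta_0,e^{-\varepsilon L}\phi_L)&\le\exp\big(-LI_\mu(g)+\varepsilon|\mu|L+o(L)\big),\label{upper}\\
H_\mu(Z,e^{-\varepsilon L}\phi_L)&\ge\exp\big(-LI_\mu(g)-o(L)\big).\label{lower}
\end{align}
The second bound is uniform over $Z$ supported on $[0,\infty)$ with $\ip Z{\phi_L}\le1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
If $\mu\le\nu$, take $Z=K_{\nu-\mu}\delta_0$.
Conversely, after multiplying $Z$ by a constant, suppose that $R_\mu Z\eqd R_\nu\delta_0$.
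Testing \eqref{sandwich} with multiples of $\mathbf 1_{\{0\}}$ and $\mathbf 1_{(-\infty,0)}$ shows that almost surely $Z(\{0\})=1$ and $Z$ is supported on $[0,\infty)$.
By Proposition~\ref{p:laplace}, $H_\mu(Z,\phi)$ decreases in $Z$ and is at most $e^{-\ip Z\phi}$.

Let $p_L(g)=\PP(\ip Z{\phi_L}\le e^{2\varepsilon L})$.
From $H_\nu(\delta_0,\phi)=\EE H_\mu(Z,\phi)$ and \eqref{lower}, we get
\begin{align*}
H_\nu(\delta_0,e^{-\varepsilon L}\phi_L)&\le p_L(g)\,H_\mu(\delta_0,e^{-\varepsilon L}\phi_L)+\exp(-e^{\varepsilon L}),\\
H_\nu(\delta_0,e^{-3\varepsilon L}\phi_L)&\ge p_L(g)\exp(-LI_\mu(g)-o(L)).
\end{align*}
Proposition~\ref{p:ldp} now gives
\[
\limsup_{L\to\infty}\big|L^{-1}\ln p_L(g)+I_\nu(g)-I_\mu(g)\big|\le3\varepsilon(|\mu|+|\nu|).
\]
Let $g$ have slopes $s_1<s_2$ on the two halves of $[0,1]$, and let $\bar g$ be its chord.
Then $g\le\bar g$, so $p_L(g)\le p_L(\bar g)$.
Letting $\varepsilon\to0$ shows that the continuous function $i_\nu-i_\mu$ is midpoint convex.
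Its second derivative $\nu-\mu$ is therefore a positive measure.

For the last statement, choose $a$ below all the parameters.
Write $Q_{c_l}=Q_aR_{c_l,a}$ and $Q_{b_l}=Q_aR_{b_l,a}$, and cancel $Q_a^m$.
The condition becomes $\sum_l\mathbf 1_{[a,c_l]}\le\sum_l\mathbf 1_{[a,b_l]}$ almost everywhere, that is, $c_l\le b_l$ for all $l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ldp}]
First consider one block $R_{b,b-\theta}$.
The step function $t=\min(\theta,(b-g')_+)$ is non-increasing because $g$ is convex, and
\[
i_\mu(g')=t(b-g')-\tfrac12t^2=\tfrac12t^2+\theta(b-t-g')_+ .
\]
Write $t(x)=\theta\sum_k\pi_k\mathbf 1_{x<x_k}$ almost everywhere, with $x_k\in(0,1]$, $\pi_k\ge0$ and $\sum\pi_k\le1$.
For $Z=\delta_0$ we have $\Xi=1+e^{-\varepsilon L}\int f\phi_L$, so Jensen's inequality gives
\[
\theta\ln\Xi\ge-\varepsilon\theta L+\theta\sum_k\pi_k\int_{Lx_k-1}^{Lx_k}\ln(f\phi_L).
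\]
The last term is Gaussian with mean $L\int t(b-g')+O(1)$ and variance $L\int t^2+O(1)$.
Hence $\EE\,\Xi^{-\theta}$ obeys the bound \eqref{upper}.

For \eqref{lower}, consider the event that $|B(x)+L\int_0^{x/L}t|\le L^{2/3}$ on $[0,L]$.
By the Cameron--Martin formula, its probability is at least $\exp(-\frac L2\int t^2-o(L))$.
On this event, for $0\le y\le x\le L$,
\[
\frac{f(x)\phi_L(x)}{f(y)\phi_L(y)}\le\exp\Big(2L^{2/3}+L\int_{y/L}^{x/L}(b-t-g')_+\Big).
\]
The intervals $[y_i,x_i]$ in \eqref{Xi} are disjoint, so for large $L$
\[
\Xi(Z,e^{-\varepsilon L}\phi_L)\le e^{L\int(b-t-g')_+}\sum_{k\ge0}\big(Le^{2L^{2/3}-\varepsilon L}\big)^k\le2e^{L\int(b-t-g')_+}.
\]
This proves \eqref{lower} for one block.

If $K$ is a product of blocks, then $K\delta_0\ge\delta_0$, and therefore
\[
H_{R_{b,b-\theta}K}(\delta_0,\phi)\le H_K(\delta_0,\phi)\,\EE\,\Xi(\delta_0,\phi)^{-\theta}.
\]
So \eqref{upper} extends to products.
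For one block, \eqref{lower} implies that $\ip{R_{b,b-\theta}Z}{\phi_L}\le e^{2\varepsilon L}$ with probability at least $\exp(-LI_\mu(g)-o(L))$.
Since $\varepsilon$ is arbitrary and blocks commute with constants, this can be iterated, and \eqref{lower} extends to products as well.
The general case follows from \eqref{sandwich} as $h\to0$.
\end{proof}

\end{document}
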